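# The Price of Memorization in Dual Reconstruction Smoothing: A Phase Transition at $N=B$

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer can be judged by how hard it makes it to memorize the training set. Dual Reconstruction Smoothing (DReS) encodes a batch of $B$ inputs into $N$ coded samples with one cubic spline and decodes the model's outputs with another. We ask how small its training loss can be for a model with Lipschitz constant $L$, and find a phase transition at $N=B$. Below it, no model fits the data. At it, the optimal large-batch squared loss is asymptotic to $\log(2+\sqrt3)/(2\log L)$, and adding or removing one coded sample changes the order to $1/\log^2L$. When $N/B\to1+\delta$, the loss vanishes once $L$ passes a threshold $e^{\kappa/\delta+O(\log(1/\delta))}$, with an explicit $\kappa\approx0.343$. These lower bounds hold for every normalized dataset and are attained on nearly orthogonal data. On such data we also find the exact exponent for the logistic loss at $N=B$.

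## 1 Introduction

Modern networks can fit essentially any labeling of their training inputs. When an auxiliary loss is added to restrain such a network, a basic question is whether the network can memorize its way through that loss too, and at what price. For a method meant to promote smoothness, the natural price is the Lipschitz constant.

For ordinary training and for Mixup [4], this price is low in high dimension. Suppose the inputs are nearly orthonormal and the labels are $\pm1$. The difference of two mixed inputs involves at most four data points, so the map from mixed inputs to mixed labels is $(2+o(1))$-Lipschitz. It has zero squared Mixup loss.

Moradi et al. [1] introduced DReS, whose auxiliary branch evaluates the model at $N$ points of a spline through the batch and interpolates the results back to the $B$ batch positions. They bound the reconstruction error of a fixed smooth model between orders $N^{-8}$ and $N^{-4}$ as $N$ grows. Their experiments, however, use $N$ comparable to $B$, and their ablation peaks at exactly $N=B$. Those bounds do not single out this value.

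In this work, we determine the price of memorization under DReS when $N$ is close to $B$. We keep the Chebyshev points and natural splines of [1] and optimize over all Lipschitz models.

**Contributions.**

- **An obstruction at $N=B$.** On every normalized dataset and at every large finite batch size, zero auxiliary loss requires a Lipschitz constant exponential in $B$.
- **Sharp critical laws.** We find the optimal large-batch squared loss, with its leading constant, both for $N=B$ and for $0<|N-B|=o(B)$. We also find the logistic exponent at $N=B$.
- **The threshold above criticality.** For $N/B\to1+\delta$, we locate the memorization threshold, and the trade-off curve below it, up to factors polynomial in $\delta$.

## 2 Preliminaries

**Notations.** We write $C,c$ for positive absolute constants, $\|\cdot\|$ for the Euclidean norm, and $e_k$ for a coordinate vector. Throughout,
$$\lambda=2-\sqrt3,\qquad \gamma=\log(1/\lambda)=\log(2+\sqrt3).$$

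### 2.1 Learning Setup

The training set is $\{(x_a,y_a)\}_{a\in[n]}\subset\mathbb R^d\times\mathbb R$. A batch $(X_i,Y_i)_{i\in[B]}$ consists of independent uniform draws from it. For $B,N\ge2$, the encoding and decoding points of [1] are
$$\alpha_i=\cos\frac{(i-\frac12)\pi}{B}\quad(1\le i\le B),\qquad \beta_j=\cos\frac{j\pi}{N}\quad(0\le j<N).$$
Let $E\in\mathbb R^{N\times B}$ be natural cubic spline interpolation from the $\alpha_i$ to the $\beta_j$, and let $D\in\mathbb R^{B\times N}$ be the same operation in reverse. Natural splines are linear outside their knots. The coded samples are $\widetilde X_j=\sum_iE_{ji}X_i$.

A model $f:\mathbb R^d\to\mathbb R$ acts on each sample separately. For a fixed $\mu\in(0,1]$, set
$$\mathcal L_{\rm std}=\mathbb E(f(X_1)-Y_1)^2,\qquad \mathcal L_{\rm aux}=\tfrac1B\mathbb E\|Df(\widetilde X)-Y\|^2,\qquad \mathcal L_{\rm total}=(1-\mu)\mathcal L_{\rm std}+\mu\mathcal L_{\rm aux}.$$
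We study
$$\mathcal R_B(L)=\mu^{-1}\inf\{\mathcal L_{\rm total}(f):\operatorname{Lip}f\le L\}.$$
We write $\mathcal R(L)$ for its lower or upper limit as $B\to\infty$ with $L$ fixed. Every statement holds for both choices. The dataset and $N$ may depend on $B$.

A dataset is *normalized* if $\mathbb E\|X_1-\mathbb EX_1\|^2\le1$ and $\operatorname{Var}Y_1=1$. For nonconstant labels this is a choice of units. A sequence of datasets is *incoherent* if $n\to\infty$, the inputs are unit vectors with $\max_{a\ne b}|\langle x_a,x_b\rangle|\to0$, and the labels are $\pm1$ with mean zero. Random points on the sphere in dimension $d\gg\log n$, with any balanced labeling, are an example.

### 2.2 Cardinal Cubic Splines

Let $M$ be the centered cubic B-spline, supported on $[-2,2]$. The cardinal spline $\phi=\sqrt3\sum_j(-\lambda)^{|j|}M(\cdot-j)$ is even and equals $e_0$ on $\mathbb Z$ [8]. For $t\in[0,1]$ and integers $k\ge1$,
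$$\phi(t)=1-3(1-\lambda)t^2+(2-3\lambda)t^3,\qquad \phi(k+t)=3(-\lambda)^k\,t(1-t)(1-t+\lambda t).\tag{1}$$

Our constants come from the function
$$V(\xi)=\tfrac12\tanh\tfrac\xi2+\operatorname{sech}\tfrac\xi2\,\sin\!\Big(\tfrac13\arcsin\sinh\tfrac\xi2\Big).$$
By Lemma 5, it is an increasing bijection from $[-\gamma,\gamma]$ to $[-\frac12,\frac12]$. Let $\omega=V^{-1}$, and define
$$I(x)=\int_0^x\omega(v)\,dv,\qquad \tau(x)=\gamma x-I(x),\qquad \kappa=\tau(\tfrac12)=\int_0^\gamma V(\xi)\,d\xi\approx0.343 .$$

## 3 Memorization under Dual Reconstruction

### 3.1 Memorization via Spline Inversion

We first give the intuition. A coded sample contains the input $k$ positions away with weight about $\lambda^k$. An $L$-Lipschitz model can therefore read about $m=\log L/\gamma$ neighbors on each side. To fit the labels, it must invert the decoder using only this window.

At $N=B$, each $\alpha_i$ in the bulk lies essentially midway between two decoding points. Midpoint interpolation annihilates the alternating sequence. The model then loses one of the $2m+1$ degrees of freedom in its window, and incurs loss $1/(2m+1)$.

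For $N>B$ the two grids drift against each other, and the decoder has a compactly supported right inverse. Over a distance of order $B/(N-B)$, that inverse decays more slowly than $\lambda^k$. The Lipschitz constant must make up the difference.

### 3.2 Theoretical Guarantees

**Theorem 1 (Finite batches).** *For every normalized dataset, the following hold.*

*(a) If $N<B$, every model has $\mathcal L_{\rm aux}\ge1-N/B$.*

*(b) If $N=B\ge C\log(2+L)$, every $L$-Lipschitz model has*
$$\mathcal L_{\rm aux}\ge\frac{c}{\log(2+L)}.$$
*In particular, zero auxiliary loss at $N=B$ requires $2+L\ge e^{B/C}$.*

Taking the labels to be the model's own normalized outputs gives a label-free bound on the discrepancy between the two branches. The next result shows that the logarithm is sharp, and that it is special to $N=B$.

**Theorem 2 (Critical laws).** *On incoherent data, as $L\to\infty$,*
$$\mathcal R(L)=(1+o(1))\times\begin{cases}\dfrac{\gamma}{2\log L}&\text{if }N=B,\\[3mm] \dfrac{5\pi^2\gamma^2}{96\log^2L}&\text{if }N\ne B\text{ and }N/B\to1.\end{cases}$$
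*The lower bounds hold for all normalized data.*

**Theorem 3 (Memorization threshold).** *Let $N/B\to1+\delta$ with $\delta>0$, and let the data be incoherent. Then $L_c(\delta)=\inf\{L:\mathcal R(L)=0\}$ is finite. For all small $\delta$,*
$$c\,\delta\,e^{\kappa/\delta}\le L_c(\delta)\le C\delta^{-3}e^{\kappa/\delta}.$$
*Moreover, for fixed $x\in(0,\frac12)$ and $\delta\to0$,*
$$\log\mathcal R\big(e^{\tau(x)/\delta}\big)=-\frac{2I(x)}{\delta}+O_x\Big(\log\frac1\delta\Big).$$
*The lower bounds hold for all normalized data.*

Since $\tau$ increases from $0$ to $\kappa$, the last formula covers every exponential rate below the threshold. The transition also appears in classification.

**Theorem 4 (Logistic loss).** *Use the loss $\log(1+e^{-y\hat y})$ in both branches, on incoherent data. If $N=B$, then as $L\to\infty$,*
$$\mathcal R(L)=L^{-\log4/\log(2+\sqrt3)+o(1)}.$$
*If $N/B\to1+\delta$ with $\delta>0$, then $\mathcal R(L)\le\mu^{-1}e^{-c_\delta L}$ for some $c_\delta>0$.*

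The proofs are in Appendices A and B.

## 4 Relation to the Reported Experiments

The CIFAR-10 ablation in [1], with $B=128$, reports the following test accuracies.

| $N$ | 110 | 128 | 135 | 150 | 170 | 190 |
|---|---|---|---|---|---|---|
| Accuracy (%) | 95.6 | 95.8 | 95.0 | 94.8 | 94.5 | 94.2 |

The steepest drop comes just above $N=B$, where the price of memorization falls. This agreement is only qualitative. Our theorems concern optimal training loss rather than optimization or test accuracy, and Theorems 2–4 send $B\to\infty$ first.

## 5 Related Work

**Coded Computing.** The closest result is the reconstruction bound of [1]. Its encoder and decoder come from general coded computing, whose recent theory bounds the error of computing a given function in the presence of stragglers or adversaries [2, 3]. In our problem the code is fixed and the function adapts to it.

**Data Mixing and Robustness.** Chidambaram et al. [5] study minimizers of the Mixup loss and show how collinear data can obstruct fitting. Baena et al. [6] derive Lipschitz lower bounds from distances between mixed samples. Bubeck and Sellke [7] derive them from a limited parameter count. The obstruction here persists for orthogonal inputs and models of unlimited size.

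**Splines and Gabor Frames.** Exponential Euler splines and the degeneracy of midpoint interpolation are classical [8]. Our limiting inversion problem is a duality relation for Gabor windows, so the obstruction is related to the Balian–Low theorem. Building a compactly supported dual from a finite totally positive block is an idea of Gröchenig and Stöckler [9], developed for B-splines by Kloos and Stöckler [10]. Bounding an inverse by an alternating test sequence follows de Boor, Friedland and Pinkus [13], and our slowly varying exponents are a discrete WKB ansatz.

For the windows treated in [10, 11], the lower frame bound decays linearly near critical density. In our setting the encoder imposes the weight $\lambda^{-|t|}$ on the dual, and the cost becomes exponential. The new ingredients are the sharp weighted estimates and their two-sided transfer to nonlinear models.

## 6 Conclusion

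The price of memorization under DReS changes abruptly at $N=B$. It is infinite below this value, at least exponential in the batch size at it, and about $e^{\kappa/\delta}$ for large batches with a fraction $\delta$ of extra coded samples. Matching upper bounds at finite batch size, and on low-dimensional data, remain open.

## Appendix A: Auxiliary Results

We use two classical facts about cubic B-splines normalized to sum to one [12].

- **(F1)** Each B-spline coefficient of a spline is at most $C$ times the spline's maximum modulus on the support of that B-spline.
- **(F2)** A square collocation matrix of B-splines at increasing sites has nonnegative minors, and is invertible if its diagonal is positive. By Cramer's rule, the $(j,l)$ entry of its inverse is then zero or has sign $(-1)^{j-l}$.

### A.1 Reduction to a Linear Problem

Parametrize $[-1,1]$ by $\cos((t-\frac12)\pi/B)$ for the encoder and by $\cos(t\pi/N)$ for the decoder. In these *index coordinates* the knots are integers. The encoder is evaluated at $t_j=jB/N+\frac12$, and the decoder at $s_i=(i-\frac12)N/B$. Call an index *bulk* if it is at least $\sqrt B$ from both ends of its range.

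**Lemma 1.** *Let $\phi_i$ be the natural spline on either grid with data $e_i$, read in index coordinates. Then $|\phi_i(t)|\le C(2/3)^{|t-i|}$. Also, $\sup_t|\phi_i(t)-\phi(t-i)|\to0$ uniformly over bulk $i$ as $B\to\infty$.*

*Proof.* Let $\Delta_k$ be the mesh lengths in the original variable, and $b_k$ the first divided differences of the data. The slopes $\sigma_k$ at the knots solve
$$\nu_k\sigma_{k-1}+2\sigma_k+(1-\nu_k)\sigma_{k+1}=3\big(\nu_kb_{k-1}+(1-\nu_k)b_k\big).$$
Here $\nu_k=\Delta_k/(\Delta_{k-1}+\Delta_k)$, with $\nu_k=0$ and $1$ at the first and last knots. The matrix is twice the identity plus a stochastic tridiagonal matrix, so the Neumann series bounds the $(k,l)$ entry of its inverse by $2^{-|k-l|}$.

The $\Delta_k$ are proportional to $\sin(k\pi/B)$ or to $\sin((k+\frac12)\pi/N)$. Hence $\Delta_k/\Delta_l\le C(1+|k-l|)$, and the extrapolated end intervals are shorter than their neighbors. Hermite's formula now gives $|\phi_i(t)|\le C(1+|t-i|)2^{-|t-i|}$.

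Near a bulk index, $\nu_k\to\frac12$ and the rescaled parametrization becomes affine. The rescaled Neumann series converges termwise to the one for the grid $\mathbb Z$. Together with the decay bound, this proves uniform convergence. ∎

In particular, $D$ has bounded row and column sums, and so bounded operator norm, when $N\asymp B$.

**Lemma 2.** *For normalized data and any model, let $G_{ji}=\mathbb E[f(\widetilde X_j)(Y_i-\mathbb EY_i)]$. Then*
$$\mathcal L_{\rm aux}\ge\frac1B\sum_i\|DGe_i-e_i\|^2,\qquad |G_{ji}|\le\operatorname{Lip}(f)\,|E_{ji}|.$$

*Proof.* The variables $Y_i-\mathbb EY_i$ are orthonormal, so the first claim is Bessel's inequality for the residual $Df(\widetilde X)-Y$. For the second, replace $X_i$ by $\mathbb EX_i$ in $\widetilde X_j$. This makes $f(\widetilde X_j)$ independent of $Y_i$ and changes it by at most $\operatorname{Lip}(f)|E_{ji}|\,\|X_i-\mathbb EX_i\|$. Apply Cauchy–Schwarz. ∎

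For the rest of this appendix, limits are taken with $N/B\to\rho=1+\delta\ge1$. For a *phase* $\theta\in\mathbb R$, define
$$(D_\theta h)_k=\sum_{j\in\mathbb Z}\phi(\theta+\rho k-j)h_j,\qquad \theta_k=\theta+\delta k,\qquad \Phi_{kj}=M(\theta_k+k-j).$$
Thus $D_\theta h=\Phi b$, where $b=\sqrt3(-\lambda)^{|\cdot|}*h$ is the sequence of B-spline coefficients. Call $h$ *$L$-feasible* at $\theta$ if $|h_j|\le L|\phi((j-\theta)/\rho)|$ for all $j$.

**Lemma 3.** *Let $\psi\ge0$ be continuous and $1$-periodic. Suppose $\|D_\theta h-e_0\|^2\ge\psi(\theta)$ for all $\theta\in[-1,0]$ and all $L$-feasible $h$. Then, for normalized data, $\mathcal R_B(L)\ge\frac1B\sum_i\psi(s_i)-o(1)$.*

*Proof.* By Lemma 2, it suffices to prove $\|DGe_i-e_i\|^2\ge\psi(s_i)-o(1)$ uniformly over bulk $i$ and $L$-Lipschitz models. Suppose this fails by a fixed amount along a sequence. Write $s_i=j_i+\theta^{(i)}$ with $j_i\in\mathbb Z$ and $\theta^{(i)}\in[-1,0]$. Pass to a subsequence on which $\theta^{(i)}\to\theta$ and $G_{j_i+j,i}\to h_j$ for every $j$. By Lemmas 1 and 2, $h$ is $L$-feasible and $(DGe_i)_{i+k}\to(D_\theta h)_k$. Fatou's lemma contradicts the hypothesis. ∎

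For the converse, the model must recover the batch order from a single coded sample. A *window* is an even Lipschitz function $g$, supported in some $[-R,R]$ with $R\ge1$, that equals $e_0$ on $\mathbb Z$. Put
$$H(g)=\operatorname{ess\,sup}_t|g'(t)|\lambda^{-|t|},\qquad g^\theta_j=g((j-\theta)/\rho).$$

**Lemma 4.** *Fix a window $g$ and set $G_{ji}=g(t_j-i)$. On incoherent data, for large $B$, there are models with $\operatorname{Lip}f\le CRH(g)$, with $f(x_a)=y_a$ for all $a$, and with $\frac1B\mathbb E\|Df(\widetilde X)-DGY\|^2\to0$. Consequently,*
$$\mathcal R_B\big(CRH(g)\big)\le\frac1B\sum_i\|D_{s_i}g^{s_i}-e_0\|^2+o(1).$$

*Proof.* Write $H=H(g)$ and set $\phi(\infty)=g(\infty)=0$.

*Step 1: Separation of the weights.* We claim that for $\vartheta\in[0,\frac12]$ and $t,t'\in(\mathbb Z-\vartheta)\cup\{\infty\}$,
$$|g(t)-g(t')|\le CH|\phi(t)-\phi(t')|.\tag{2}$$
By continuity we may assume $\vartheta>0$, and by evenness $|t|<|t'|$. Let $k=\lfloor|t|\rfloor$ and $k'=\lfloor|t'|\rfloor$. From (1), $-\phi'\ge3\lambda$ on $[\frac12,1]$, and
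$$\phi(1-\vartheta)\ge3\lambda\vartheta,\qquad \phi(\vartheta)-\phi(1-\vartheta)\ge1-2\vartheta .$$
Since $g$ vanishes at nonzero integers, $|g(t)|\le H\lambda^k\vartheta$ unless $|t|=\vartheta$, in which case $|g(t)|\le H$. There are four cases.

- If $k=k'=0$, the difference of $\phi$ is at least $1-2\vartheta$, and that of $g$ is at most $H(1-2\vartheta)$.
- If $k=k'\ge1$, the difference of $\phi$ has modulus $3\lambda^k(1-\lambda)\vartheta(1-\vartheta)(1-2\vartheta)$. That of $g$ is at most $H\lambda^k\min(2\vartheta,1-2\vartheta)$.
- If $1\le k<k'$, either the two values of $\phi$ have opposite signs, or $|\phi(t')|\le\lambda|\phi(t)|$. They differ by at least $c\lambda^k\vartheta$, while the values of $g$ differ by at most $2H\lambda^k\vartheta$.
- If $0=k<k'$, then $\phi(t')\le3\lambda^2\vartheta$. The difference of $\phi$ is at least $c\vartheta$ when $|t|=1-\vartheta$, and at least $c$ when $|t|=\vartheta$. That of $g$ is at most $2H\vartheta$ and $2H$, respectively.

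This proves (2).

*Step 2: The model.* Choose $K\to\infty$ so slowly that $K^2=o(\min(n,B))$ and $K\max_{a\ne b}|\langle x_a,x_b\rangle|\to0$. For $\vartheta\in[0,\frac12]$ and distinct indices $a_{-K},\dots,a_K$, prescribe
$$f\Big(\sum_{|k|\le K}\phi(k-\vartheta)x_{a_k}\Big)=\sum_{|k|\le K}g(k-\vartheta)y_{a_k}.\tag{3}$$
Consider two such arguments $x,x'$, with parameters $\vartheta,\vartheta'$ and coefficient vectors $w,w'\in\mathbb R^n$. Gershgorin's theorem gives $\Delta:=\|w-w'\|_\infty\le2\|x-x'\|$ for large $B$. The second largest entry of $w$ is $\phi(1-\vartheta)$, so $|\vartheta-\vartheta'|\le\Delta/(3\lambda)$.

Replacing $\vartheta'$ by $\vartheta$ changes the entries of $w'$ by at most $C\Delta$, and its prescribed value by at most $CH\Delta$. After this replacement, apply (2) to each of the $O(R)$ data points that contribute to either value. The two original values therefore differ by at most $CRH\Delta$.

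Thus (3) is well defined and $CRH$-Lipschitz. Extend it to $\mathbb R^d$ by McShane's theorem, and clip it to the smallest interval containing its prescribed values. Taking $\vartheta=0$ gives $f(x_a)=y_a$.

*Step 3: The loss.* For bulk $j$, write $t_j=i_0\pm\vartheta$ with $i_0\in\mathbb Z$. With probability $1-O(K^2/n)$, the batch entries at positions $i_0\pm k$, $|k|\le K$, are distinct. By Lemma 1, $\widetilde X_j$ is then within $o(1)$ of an argument in (3) whose value is $(GY)_j$.

Since $f$ and the entries of $GY$ are bounded independently of $B$, we obtain $\frac1B\mathbb E\|f(\widetilde X)-GY\|^2\to0$. The same holds after applying $D$. Finally, $\mathbb E\|DGY-Y\|^2=\sum_i\|DGe_i-e_i\|^2$. These terms are bounded, and Lemma 1 identifies the bulk ones up to $o(1)$. ∎

### A.2 Null Sequences of the Transposed Decoder

Define the exponential Euler spline $p(\theta,\xi)=\sum_l(-e^\xi)^lM(\theta+l)$.

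**Lemma 5.** *On a compact neighborhood of $[-\gamma,\gamma]$, the function $V$ is odd and $V'>0$. Moreover, $V(\gamma)=\frac12$ and $V'(0)=\frac5{12}$. For $\xi$ in this neighborhood, $p(\cdot,\xi)$ has simple zeros at $V(\xi)\pm\frac12$, and between them*
$$p(\theta,\xi)\ge c\operatorname{dist}\big(\theta,\{V(\xi)\pm\tfrac12\}\big).$$
*Also, $-\partial_\xi p\ge c$ at $\theta=V(\xi)-\frac12$.*

*Proof.* We have $p(\theta+1,\xi)=-e^{-\xi}p(\theta,\xi)$, so there is a zero in every period. The function $\partial_\theta^2p$ is piecewise linear with nonzero alternating values at the integers, so it has exactly one zero per period. Rolle's theorem over many periods shows that $p$ also has exactly one, and that it is simple.

Put $T=\tanh(\xi/2)$ and $q=2\theta-1-T$. On $[0,1]$, direct expansion gives
$$p=\tfrac1{48}e^{\xi}(1+e^{-\xi})^3\big[q^3-3(1-T^2)q+2T(1-T^2)\big].$$
By the triple-angle formula, the bracket vanishes at
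$$q=2\sqrt{1-T^2}\,\sin\big(\tfrac13\arcsin\sinh\tfrac\xi2\big).$$
For $0\le\xi\le\gamma$ we have $T^2\le\frac13$ and $0\le q\le2\sin\frac\pi{12}$. Along this root,
$$\frac{dq}{dT}=\frac{2-6T^2+6Tq}{3(1-T^2-q^2)}\ge0 .$$
Hence $V=(T+q)/2$ has positive derivative, $V'(0)=5/12$, and $V(\gamma)=\frac12$. Oddness handles negative $\xi$.

Slightly beyond $\pm\gamma$, we define $V$ by following the simple zero, using the implicit function theorem. The sign of $p$ between its zeros follows from $p(0,0)=\frac13$ and continuity. The two inequalities follow from compactness and the identity $-\partial_\xi p=V'\,\partial_\theta p$ at the left zero. ∎

We extend $\omega=V^{-1}$ accordingly to a neighborhood of $[-\frac12,\frac12]$.

**Lemma 6.** *Let $v_{-m},\dots,v_m\in[-\frac12,\frac12]$ satisfy $|v_{j+1}-v_j|\le\epsilon$, and suppose $|a_{j,l}-M(v_j-\frac12+l)|\le\epsilon$ for $-1\le l\le2$. If $\epsilon$ is below an absolute constant, there are $w_{-m},\dots,w_m$ with*
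$$w_0=1,\qquad \frac{w_{k+1}}{w_k}=-e^{\omega(v_k)+O(\epsilon)},\qquad \sum_{l=-1}^2a_{j,l}w_{j+l}=0\quad(-m<j<m-1).$$

*Proof.* Write $w_{k+1}/w_k=-e^{\xi_k}$, where $\xi_k=\omega(v_k)+\zeta_k$ and $\zeta_{-m}=\zeta_{m-1}=0$. The equations become
$$\Psi_j(\zeta):=-a_{j,-1}e^{-\xi_{j-1}}+a_{j,0}-a_{j,1}e^{\xi_j}+a_{j,2}e^{\xi_j+\xi_{j+1}}=0 .$$
By Lemma 5, $\|\Psi(0)\|_\infty=O(\epsilon)$.

Put $r=e^{\omega(v_j)}$ and $M_l=M(v_j-\frac12+l)$. Up to $O(\epsilon)$, row $j$ of the tridiagonal matrix $\Psi'(0)$ is
$$\big(M_{-1}/r,\ \ -M_1r+M_2r^2,\ \ M_2r^2\big).$$
This row is diagonally dominant with margin $M_1r-2M_2r^2-M_{-1}/r=-\partial_\xi p\ge c$. So $\Psi'(0)^{-1}$ is bounded on $\ell^\infty$, uniformly in $m$. The second derivative of $\Psi$ is uniformly bounded near $0$. Hence $\zeta\mapsto\zeta-\Psi'(0)^{-1}\Psi(\zeta)$ is a contraction of an $\ell^\infty$ ball of radius $C\epsilon$, and its fixed point solves the system. ∎

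These sequences give lower bounds as follows. Suppose $m\ge1$ and $\theta_k\in[-1,0]$ for $|k|\le m$, which forces $\delta m\le\frac12$. Let $w$ be supported on $[-m,m]$, with $w_0=1$ and $(\Phi^{\mathsf T}w)_j=0$ for $-m<j<m-1$. Then $\Phi^{\mathsf T}w$ is supported on $\big||j|-m\big|\le2$.

The coefficients of an $L$-feasible $h$ satisfy $|b_j|\le CL(1+|j|)\lambda^{|j|/\rho}$, which is at most $CLm\lambda^m$ on that support. Pairing $D_\theta h-e_0=\Phi b-e_0$ with $w$ yields
$$\|D_\theta h-e_0\|\ge\frac{1-CLm\lambda^m\|w\|_\infty}{\|w\|}.\tag{4}$$

## Appendix B: Proofs of Main Results

### Proof of Theorem 1

Part (a) follows from Lemma 2. The matrix $DG$ has rank at most $N$, so its squared Frobenius distance from the identity is at least $B-N$.

For (b), fix $i\in[B/3,2B/3]$ and $2\le m\le B/20$. Let $Q_j$ be the B-spline with knots $\beta_{j-2},\dots,\beta_{j+2}$. The encoding points in its support are $\alpha_{j-1},\dots,\alpha_{j+2}$. For $|j-i|\le m$, this configuration is uniform up to an affine map and an error $O(1/B)$. Therefore
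$$Q_j(\alpha_{j+l})=M(l-\tfrac12)+O(1/B).$$
Lemma 6, with all $v_j=0$, gives $w$ supported on $[-m,m]$ with $w_0=1$ and $|w_k|\le C$. It satisfies $\sum_kw_kQ_j(\alpha_{i+k})=0$ unless $\big||j-i|-m\big|\le2$.

Let $S$ be the decoder spline with data $Ge_i$, where $G$ is as in Lemma 2. Lemmas 1 and 2 give $|S(t)|\le CL(3/4)^{|t-i|}$ in index coordinates. By (F1), its B-spline coefficients obey the same bound. Hence
$$\Big|\sum_kw_k(DGe_i)_{i+k}\Big|\le CL(3/4)^m .$$
Choose $m=\lceil C'\log(2+L)\rceil$ to make this at most $\frac12$, as the hypothesis on $B$ permits. Cauchy–Schwarz gives $\|DGe_i-e_i\|^2\ge c/m$. Summing over $i$ in Lemma 2 completes the proof. ∎

### Proof of Theorem 2

Here $\rho=1$. For $\theta\in[-1,0]$, put $v=\theta+\frac12$, $z_\theta=-e^{\omega(v)}$, and
$$\varepsilon_m(\theta)=\Big(\sum_{|k|\le m}z_\theta^{2k}\Big)^{-1}=\frac{\sinh\omega(v)}{\sinh((2m+1)\omega(v))}.$$
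This extends to a continuous, even, $1$-periodic function of $\theta$.

Modulo one, $s_i=-\frac12+(i-\frac12)(N-B)/B$. If $N=B$, every phase is $-\frac12$, where $\varepsilon_m=1/(2m+1)$. Otherwise these points are the midpoints of a partition, with mesh $o(1)$, of an interval of nonzero integer length. Phase averages then converge to integrals over a period. By dominated convergence,
$$\int_{-1}^0\varepsilon_m\,d\theta=\int_{-\gamma}^{\gamma}\frac{V'(\xi)\sinh\xi}{\sinh((2m+1)\xi)}\,d\xi\sim\frac{5}{12(2m+1)^2}\int_{\mathbb R}\frac{u\,du}{\sinh u}\sim\frac{5\pi^2}{96m^2}.\tag{5}$$
It remains to compare the loss with the phase average of $\varepsilon_m$ at $m\sim\log L/\gamma$.

**Part 1: The Lower Bound.** Fix a small $\eta>0$ and let $m=\lceil\log L/(\gamma-2\eta)\rceil$. By Lemma 5, the sequence $w_k=z_\theta^k$, $|k|\le m$, meets the conditions for (4). If $|\omega(v)|\le\eta$, then $Lm\lambda^m\|w\|_\infty\le me^{-\eta m}$. Thus every $L$-feasible $h$ satisfies
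$$\|D_\theta h-e_0\|^2\ge(1-o(1))\,\varepsilon_m(\theta)$$
uniformly over these phases as $L\to\infty$.

Multiply the right side by a continuous cutoff equal to $1$ for $|\omega|\le\eta/2$ and $0$ for $|\omega|\ge\eta$. This preserves the value at $-\frac12$ and changes (5) by an amount exponentially small in $m$. Apply Lemma 3, then let $\eta\to0$.

**Part 2: The Upper Bound.** Write $\hat h(z)=\sum_kh_kz^k$ and $P_\theta(z)=\sum_kM(\theta+k)z^k$. The operator $D_\theta$ multiplies $\hat h$ by $P_\theta/P_0$.

For $-1<\theta<0$, Lemma 5 shows that the cubic $zP_\theta(z)$ has signs $+,-,+,-$ at $0,-\lambda,-1/\lambda,-\infty$. Hence $U_\theta=P_\theta/(z-z_\theta)$ has no zero in $\lambda<|z|<1/\lambda$. This also holds at the endpoints, where $P_0=(z+4+z^{-1})/6$ and $P_{-1}=zP_0$. By compactness and Cauchy's estimate, the Laurent coefficients of $P_0/U_\theta$ are $O(2^{-|k|})$, uniformly in $\theta$.

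Let $r_k=\varepsilon_m(\theta)z_\theta^k$ for $|k|\le m$, and $r_k=0$ otherwise. Then $\hat r(z_\theta)=1$ and $\|r\|^2=\varepsilon_m(\theta)$. So $(1-\hat r)/(z-z_\theta)$ is a Laurent polynomial with exponents in $[-m,m]$. Its coefficients are at most $\|e_0-r\|_1\le Cm$: divide from the top if $|z_\theta|\le1$, and from the bottom otherwise. Define
$$\hat h^\theta=\frac{1-\hat r}{z-z_\theta}\cdot\frac{P_0}{U_\theta}.$$
Then $D_\theta h^\theta=e_0-r$ and $|h^\theta_j|\le Cm\,2^{-(|j|-m)_+}$. After truncating $h^\theta$ to $|j|\le m+\sqrt m$, we have
$$\|D_\theta h^\theta-e_0+r\|_1=O(m^{-3}).\tag{6}$$
At $\theta=0$ and $\theta=-1$, use instead the exact solutions $e_0$ and $e_{-1}$.

Set $g(j-\theta)=h_j^\theta$ for $\theta$ on the grid of mesh $1/(2m^5)$ in $[-1,0]$, and interpolate linearly. Then $g=e_0$ on $\mathbb Z$ and $|g'|\le Cm^6$. The operator $D_\theta$ is Lipschitz in $\theta$ on $\ell^2$, we have $\|h^\theta\|\le Cm^{3/2}$, and $\sqrt{\varepsilon_m}$ is $Cm$-Lipschitz. Therefore, for every phase,
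$$\|D_\theta g^\theta-e_0\|^2\le\varepsilon_m(\theta)+O(m^{-3}).$$
Reflecting $g$ exchanges the errors at $\theta$ and $-\theta$. By convexity, the even part of $g$ satisfies the same bound.

This even part is a window with $R\le m+\sqrt m+1$ and $RH\le e^{\gamma m+C\sqrt m}$. Lemma 4, with the largest $m$ allowed by $L$, completes the proof. ∎

### Proof of Theorem 3

We show that for small $\delta$ and $x\in[4\delta,\frac12]$,
$$L\le c\,\delta e^{\tau(x)/\delta}\ \Longrightarrow\ \mathcal R(L)\ge c\,\delta^2e^{-2I(x)/\delta},\tag{7}$$
$$L\ge C\delta^{-3}e^{\tau(x)/\delta}\ \Longrightarrow\ \mathcal R(L)\le C\delta^{-5}e^{-2I(x)/\delta}.\tag{8}$$
Taking $x=\frac12$ in (7) gives the lower bound on $L_c$. Since $\tau'>0$ on $(0,\frac12)$, shifting $x$ by $O_x(\delta\log(1/\delta))$ in (7) and (8) gives the trade-off formula. Part 2 also proves the upper bound on $L_c$ and its finiteness.

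**Part 1: The Lower Bound.** Let $|\theta+\frac12|\le\delta$ and $m=\lfloor x/\delta\rfloor-1$. Then $v_k=\theta_k+\frac12$ lies in $[-\frac12,\frac12]$ for $|k|\le m$. For $|j|\le m$, column $j$ of $\Phi$ is supported on rows $j-1,\dots,j+2$, and $\Phi_{j+l,j}=M(\theta_j+l)+O(\delta)$.

Lemma 6 provides a sequence for (4). Summing its logarithmic ratios, with $v_k=\delta k+O(\delta)$ and $m\delta\le\frac12$, gives
$$\|w\|_\infty\le Ce^{I(x)/\delta},\qquad \|w\|^2\le C\delta^{-1}e^{2I(x)/\delta}.$$
Under the hypothesis of (7), the numerator in (4) is at least $\frac12$. Thus $\|D_\theta h-e_0\|^2\ge c\delta e^{-2I(x)/\delta}$.

Apply Lemma 3 to this bound times the tent function $(1-\operatorname{dist}(\theta,\mathbb Z+\frac12)/\delta)_+$. The phases $s_i$ advance by $\delta+o(1)$ modulo one. Every $\lceil2/\delta\rceil$ consecutive phases therefore include one at which the tent is at least $\frac13$. This proves (7).

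**Part 2: The Upper Bound.**

*Step 1: An exact window.* Let $\delta>0$ be arbitrary. For $|\theta|<1$, put $J=\{k:|\theta_k|\le1\}$. The principal block $\Phi_J$ is invertible by (F2). If $k\notin J$ and $j\in J$, then $|\theta_k+k-j|>2$, so $\Phi_{kj}=0$. Hence $b(\theta)=\Phi_J^{-1}e_0$, extended by zero, solves $\Phi b=e_0$ on all of $\mathbb Z$.

For nearby phases the index set is contained in $J$, so the same block represents the solution. Thus $b$ is continuously differentiable, with
$$b'=-\Phi_J^{-1}(\partial_\theta\Phi_J)\,b.\tag{9}$$
Let $S_\theta=\sum_jb_j(\theta)M(\cdot-j)$. Then $S_\theta(\theta+\rho k)=(e_0)_k$, and uniqueness gives $S_{-\theta}(-t)=S_\theta(t)$.

Put $\delta'=\min(\delta,\frac14)$. Take an even trapezoid $\chi$, supported in $|\theta|\le\frac12+\delta'$, whose integer translates sum to one and with $|\chi'|\le1/\delta'$. Define
$$g(t)=\sum_{j\in\mathbb Z}\chi(j-\rho t)\,S_{j-\rho t}(j).$$
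The two properties of $S_\theta$ show that $g$ equals $e_0$ on $\mathbb Z$ and is even. So $g$ is a window with $R\le C(1+1/\delta)$.

The sequence $g^\theta$ lists the integer values of the spline $\sum_l\chi(\theta+l)S_{\theta+l}(\cdot+l)$. Therefore $D_\theta g^\theta=e_0$ for every $\theta$, and Lemma 4 gives $L_c\le CRH(g)<\infty$.

*Step 2: Its decay.* Let $\delta$ be small and $|\theta|\le\frac12+\delta$. For a constant $A$ to be chosen and $k\in J$, put
$$v_k=\min\big(\theta_k+\tfrac12-A\delta,\ \tfrac12+A\delta\big),\qquad \xi_k=\omega(v_k).$$
Continue $\xi_k$ constantly beyond each end of $J$, and define $u_0=1$ and $u_{k+1}=e^{\xi_k}u_k$.

For $j\in J$, the point $\theta_j$ lies between $v_j\pm\frac12$, at distance at least $A\delta$ from both. Column $j$ of $\Phi$ is supported in $J$. Lemma 5 therefore gives
$$\sum_{k\in J}(-1)^{k-j}\Phi_{kj}\frac{u_k}{u_j}=p(\theta_j,\xi_j)+O(\delta)\ge(cA-C)\delta .$$
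The constants do not depend on $A$ as long as $A\delta$ is small. Fix $A$ so that the right side is at least $\delta$. Multiply by $u_j|(\Phi_J^{-1})_{jl}|$, sum over $j$, and use the signs in (F2). This yields
$$\sum_{j\in J}u_j|(\Phi_J^{-1})_{jl}|\le u_l/\delta .$$
So $\Phi_J^{-1}$ has norm at most $1/\delta$ on $\ell^1$ with weight $u$. The matrix $\partial_\theta\Phi_J$ is banded and consecutive weights have bounded ratios, so its norm there is at most $C$. By (9), $|b_j|\le1/(\delta u_j)$ and $|b_j'|\le C/(\delta^2u_j)$.

Let $\bar I(x)=\int_0^x\omega(\min(v,\frac12))\,dv$. For $k\ge0$ in $J$ we have $\xi_k\ge\omega(\min(\delta k,\frac12))-C\delta$. Since $|J|\le C/\delta$, it follows that $u_j\ge c\,e^{\bar I(\delta j)/\delta}$ for $j\ge0$ in $J$. The symmetry $b_{-j}(\theta)=b_j(-\theta)$ covers negative indices. Substituting into the definition of $g$ gives, almost everywhere,
$$|g(t)|+|g'(t)|\le C\delta^{-2}e^{-\bar I(\delta|t|)/\delta}.\tag{10}$$
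The function $\gamma x-\bar I(x)$ increases to $\kappa$ on $[0,\frac12]$ and is constant afterwards. Hence $H(g)\le C\delta^{-2}e^{\kappa/\delta}$, and $L_c\le C\delta^{-3}e^{\kappa/\delta}$.

*Step 3: Truncation.* Let $m=\lfloor x/\delta\rfloor$. Since $g(\pm m)=0$, the function $g_m=g\,\mathbf 1_{[-m,m]}$ is also a window. By (10),
$$H(g_m)\le C\delta^{-2}e^{\tau(x)/\delta},\qquad \|D_\theta g_m^\theta-e_0\|^2\le C\|g_m^\theta-g^\theta\|^2\le C\delta^{-5}e^{-2I(x)/\delta}.$$
Lemma 4 now gives (8). ∎

### Proof of Theorem 4

Write $\ell(u)=\log(1+e^{-u})$, which is convex and $1$-Lipschitz.

For $\delta>0$, apply Lemma 4 to the exact window above. It gives $L_\delta$-Lipschitz models whose two branches converge to the labels in mean square. Multiplying these models by $L/L_\delta$ gives limiting total loss $\ell(L/L_\delta)\le e^{-L/L_\delta}$. Now let $N=B$.

**Part 1: The Lower Bound.** Fix $m$ and a bulk index $i$. Let $A_\pm$ be the event that $Y_k=\pm(-1)^{k-i}$ for $|k-i|\le m$. Each has probability $2^{-2m-1}$. Let $a_\pm=\mathbb E[(Df(\widetilde X))_i\mid A_\pm]$.

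Reflection about $t_j=j+\frac12$ reverses parity and preserves the weights $\phi(t_j-k)$. For each $j$, couple the two conditional batches so that they are reflections of each other on $|k-t_j|\le m-|t_j-i|$. By Lemma 1, their $j$th coded samples differ by at most $C\lambda^{(m-|t_j-i|)_+}+o(1)$ for $j$ near $i$. Summing against $|D_{ij}|$, and using the decay in Lemma 1 for the remaining $j$, gives
$$|a_+-a_-|\le CLm\lambda^m+o(1).$$
Choose $m=\log L/\gamma+O(\log\log L)$ so that this is at most $1$ for large $B$. By Jensen's inequality, the expected loss at position $i$ is at least
$$2^{-2m-1}\big(\ell(a_+)+\ell(-a_-)\big)\ge4^{-m}\ell(\tfrac12)=L^{-\log4/\gamma+o(1)} .$$

**Part 2: The Upper Bound.** Take the window from the proof of Theorem 2, and multiply the model of Lemma 4 by $\Lambda=m(2m+1)$. The phase $-\frac12$ lies on the interpolation grid. At that phase $r_k=(-1)^k/(2m+1)$ is even, so (6) survives taking the even part.

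Up to an error whose averaged mean square vanishes as $B\to\infty$, the auxiliary margin at position $i$ is
$$\Lambda\Big(1-\frac1{2m+1}\sum_{|k|\le m}(-1)^kY_iY_{i+k}\Big)+O(1/m).$$
With probability $4^{-m}$ the labels alternate throughout the window, and this margin is $O(1/m)$. Otherwise it is at least $2m-O(1/m)$. The standard branch has margin $\Lambda$.

The limiting total loss is therefore $O(4^{-m})$, and the Lipschitz constant is at most $e^{\gamma m+C\sqrt m}$. Taking the largest $m$ allowed by $L$ completes the proof. ∎
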